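# A Two-Sigma Complexity Threshold for Strategic Hypothesis Testing with Exact p-values

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategic hypothesis testing, a principal announces a p-value threshold $\alpha$, and a profit-seeking agent decides whether to run a trial and how many Bernoulli samples to buy. Under a normal approximation, Hossain, Chen and Chen compute the agent's best response and the principal's critical threshold in polylogarithmic time. We determine how far this extends to the exact binomial test. When $\alpha$ deters ineffective products by a fixed margin, the answer changes at two standard deviations. A best response can be computed to exponential precision in polynomial time for every fixed $\alpha>1-\Phi(2)\approx0.02275$, and the same task is NP-hard for every fixed $\alpha\le1-\Phi(2)$. Without the margin, it is NP-hard at every $\alpha\ne1/2$, even with no restriction on trial size. For the principal, it is NP-hard to locate the critical threshold, or to tell whether the equilibrium loss is near $0$ or near $1$.

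## 1 Introduction

A firm that knows a regulator's approval rule will weigh the price of each additional patient against the chance of approval it buys, and may decide not to run a trial at all. Hossain, Chen and Chen [1] model this as a Stackelberg game with binary outcomes. They show that the agent can best respond in $O(\log n_{max})$ steps, where $n_{max}$ is the largest permitted trial. They also identify a critical threshold $\hat\alpha$ below which no ineffective product is submitted, prove that the errors are monotone on either side of it, and compute it to precision $\varepsilon$ in $O(\log^2(1/\varepsilon)\log n_{max})$ steps.

Their game is defined through the binomial p-value, but these results are derived under a normal approximation. Removing it may look routine, since small trials can be enumerated and large ones are nearly normal. However, the number of successes required for approval is an integer, so the agent must find an integer point close to a curve. We show that the difficulty of this search depends on the significance level. Our contributions are as follows.

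1. **A Complexity Dichotomy:** Suppose the baseline success rate is bounded away from $0$ and $1$, and ineffective products are deterred by a fixed margin. Then best responses are computable in polynomial time if $\alpha>1-\Phi(2)$, and are NP-hard otherwise (Theorem 3.1). The one-sided levels $0.05$ and $0.025$ are tractable, while $0.01$ and $0.005$ are hard.
2. **Hardness at the Critical Threshold:** Without the margin, best responses are NP-hard at every $\alpha\ne1/2$ (Theorem 3.2). So is deciding whether $\alpha$ lies above or below $\hat\alpha$ (Theorem 4.1).
3. **Limits on the Loss Analysis:** The equilibrium loss is NP-hard to approximate (Theorem 4.2). Moreover, relaxing the exact test can raise the false negative rate from nearly $0$ to nearly $1$ (Proposition 4.1).

These are weak NP-hardness results. The hard instances have exponentially large trials and exponentially small utility gaps, and enumeration finds a best response in time polynomial in $n_{max}$. What they rule out, unless P = NP, is the polylogarithmic dependence on $n_{max}$ and $1/\varepsilon$ obtained in [1].

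**Additional Related Works:** Testing under participation incentives goes back to Tetenov [2] and Bates et al. [3]. Later work treats risk-sensitive and heterogeneous agents [4, 5] and sequential experiments [6, 7]. We know of no earlier complexity classification for sample-size choice under an exact test. The sawtooth shape of exact binomial power is well known [8]. The constant $1-\Phi(2)$ appears in Dulek, Gezici and Arikan [9] as the level at which Gaussian detection probability stops being concave in signal power, and [1] also divides the utility into concave and convex pieces. Under the normal approximation, that change of shape has no computational cost.

Our reductions start from the quadratic congruence problem of Manders and Adleman [10]. It has been used to show that finding an integer point between two parabolas is hard [11, 12]. There the reduction is free to choose the parabolas, whereas here the binomial law dictates the curve and $\alpha$ is fixed. Our algorithm uses Lenstra's method [13] and the idea of enclosing a short arc in a parallelogram, as in Elkies [14]. Both sides rely on the classical lattice Edgeworth expansion [15, 16], for which we prove the explicit bounds we need.

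## 2 Model

**Preliminaries:** We use the game of [1], with revenue normalized to $R=1$. A product succeeds on each sample with probability $\mu_0$, which only the agent knows. The baseline $\mu_b$ and the distribution $q$ of $\mu_0$ are public. The agent may abstain and receive $0$, or buy $n\in[n_{min},n_{max}]$ samples at cost $c_0+cn$, where $c>0$. We allow $n_{max}=\infty$. We write $\phi$ and $\Phi$ for the standard normal density and CDF, and $\bar\Phi=1-\Phi$.

**Hypothesis Testing:** Let $T_\mu(n,k)=\Pr[\mathrm{Bin}(n,\mu)\ge k]$. A trial with $k$ successes has p-value $T_{\mu_b}(n,k)$ and is approved if this is at most $\alpha$.

**Definition 2.1 (Design).** A *design* is an integer pair $(n,k)$ with $n\in[n_{min},n_{max}]$. Its *size* is $T_{\mu_b}(n,k)$, its *power* is $T_{\mu_0}(n,k)$, and its *utility* is its power minus $c_0+cn$. It is *valid* if its size is at most $\alpha$.

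The pass probability with $n$ samples is the largest power of a valid design $(n,k)$. The agent therefore picks a valid design of maximum utility, and participates if that utility is non-negative. Let $V\ge0$ be the resulting payoff.

**Game Theoretic Model:** The false positive rate $\mathrm{FP}(\alpha)$ is the probability of approval given $\mu_0<\mu_b$. The false negative rate $\mathrm{FN}(\alpha)$ is the probability of rejection or abstention given $\mu_0\ge\mu_b$. The principal minimizes $\mathcal L(\alpha)=\lambda_{fp}\mathrm{FP}(\alpha)+\lambda_{fn}\mathrm{FN}(\alpha)$.

Power increases with $\mu_0$, and the set of valid designs grows with $\alpha$, so participation is monotone in both. Let $\mu_\tau(\alpha)$ be the least $\mu_0$ that participates. Let $\hat\alpha$ be the least $\alpha$ at which $\mu_0=\mu_b$ participates. As in [1], $\mathrm{FP}(\alpha)=0$ for $\alpha<\hat\alpha$.

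**Definition 2.2 ($\varepsilon$-Best Response).** Abstention is an *$\varepsilon$-best response* if $V\le\varepsilon$. A design is an *$\varepsilon$-best response* if its size is at most $\alpha+\varepsilon$ and its utility is at least $V-\varepsilon$.

All inputs, including $\varepsilon$, are rationals written in binary, so polynomial time allows a factor $\mathrm{poly}(\log(1/\varepsilon))$. The tolerance removes the need to compare long binomial sums exactly. Our lower bounds apply in particular to exact best responses.

**Definition 2.3 (Regular Instance).** An instance is *$\eta$-regular* at level $\alpha$ if $\mu_b\in[\eta,1-\eta]$ and $\alpha\le c_0+cn_{min}-\eta$.

Under the normal approximation, $\hat\alpha=c_0+cn_{min}$. Regular instances thus lie in the zero-false-positive regime of [1], with margin $\eta$.

## 3 Agent Best Response

We begin with regular instances, which we classify at every significance level.

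**Theorem 3.1.** *Fix a rational $\alpha\in(0,1)$.*

*(a) If $\alpha>1-\Phi(2)$, then for every fixed $\eta>0$, an $\varepsilon$-best response can be computed in polynomial time on $\eta$-regular instances.*

*(b) If $\alpha\le1-\Phi(2)$, then for some fixed $\eta>0$, computing an $\varepsilon$-best response on $\eta$-regular instances is NP-hard. So is deciding whether the agent participates.*

*Proof Sketch.* Let $z=\Phi^{-1}(1-\alpha)$. In the normal limit the power is $\Phi(v-z)$, where the standardized effect $v$ is proportional to $\sqrt n$. Differentiation gives

$$4n^2\frac{d^2}{dn^2}\Phi(v-z)=v\,\phi(z-v)\big(v(z-v)-1\big).\tag{1}$$

This is negative for all $v>0$ exactly when $z<2$. In that case, near-optimal sample sizes lie in an interval so short that the boundary of the valid designs is nearly straight. The near-optimal designs then fit in a parallelogram. Either its integer points lie on a bounded number of lines, which we search, or the optimality gap can be halved.

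If $z\ge2$, then (1) vanishes at some $v>0$, and the costs can be chosen to make the smooth utility flat to second order there. The agent then cares only about how much of the allowance $\alpha$ a design leaves unused. By moving $\mu_b$ slightly away from $1/2$, we make this amount, for the $j$-th candidate design, nearly proportional to the fractional part of $(j^2-a+\frac14)/B$. The agent participates exactly when $j^2\equiv a\pmod B$ has a solution in a given range. The full proofs are in Appendices B.2–B.4. $\square$

Expression (1) also degenerates as $v\to0$. The margin in Definition 2.3 excludes such agents, and the next result shows that it is needed.

**Theorem 3.2.** *For every fixed rational $\alpha\in(0,1)\setminus\{1/2\}$, computing an $\varepsilon$-best response and deciding participation are NP-hard. This holds even if $n_{min}=1$, $n_{max}=\infty$ and $0.49<\mu_b<\mu_0<0.51$.*

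*Proof Sketch.* We use the same encoding with a small positive $v$. The curvature in (1) is then too weak to obscure the congruence, but it confines profitable designs to the required range. See Appendix B.5. $\square$

## 4 Principal Equilibrium and Loss Dynamics

### 4.1 The Critical Threshold

Lemma 3.2 and Theorem 4.3 of [1] locate $\mu_\tau(\alpha)$ and $\hat\alpha$ by binary search. The monotonicity behind these searches survives for the exact test, but a single comparison becomes hard.

**Theorem 4.1.** *Fix a rational $\alpha\in(0,1)\setminus\{1/2\}$. Given an instance and $\varepsilon$, it is NP-hard to distinguish the case*

$$\hat\alpha\le\alpha-\varepsilon\quad\text{and}\quad\mu_\tau(\alpha)\le\mu_b-\varepsilon$$

*from the case $\hat\alpha\ge\alpha+\varepsilon$ and $\mu_\tau(\alpha)\ge\mu_b+\varepsilon$.*

Because participation is a discrete decision, these small differences can have a large effect on the loss.

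**Theorem 4.2.** *Fix $\delta\in(0,1/2)$ and let $\lambda_{fp}=\lambda_{fn}=1$. It is NP-hard to distinguish $\min_\alpha\mathcal L(\alpha)\le\delta$ from $\min_\alpha\mathcal L(\alpha)\ge1-\delta$, even when $q$ has two atoms.*

Rejecting everything has loss $1$, so it is hard to tell whether testing can separate the two types almost perfectly or is almost useless. Both theorems are proved in Appendix C.

### 4.2 False Negative Loss

Under the normal approximation, $\mathrm{FN}$ is non-increasing below $\hat\alpha$ [1, Theorem 4.2]. For the exact test with rare successes, it can increase by almost $1$.

**Proposition 4.1.** *For every $\delta>0$ there are an instance and thresholds $\alpha_1<\alpha_2<\hat\alpha$ with $\mathrm{FN}(\alpha_1)\le\delta$ and $\mathrm{FN}(\alpha_2)\ge1-\delta$.*

*Proof.* Let $\mu_b=p\to0$ and let $\mu_0=2p$ be the only effective type. Take $c_0=3p/2$, $n_{min}=1$ and $n_{max}=\infty$. Call a design *long* if $n\ge2$ and its size is at most $p$, which forces $k\ge2$. Let $c$ be the maximum of $(\text{power}-c_0)/n$ over long designs.

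Put $\ell=\ln(1/p)$ and $n_*=\ell/\mathrm{KL}(2p\|p)=\Theta(\ell/p)$. Under $\mu_0$, the log-likelihood ratio $Z$ of $n$ samples has mean $\ell n/n_*$ and variance $O(np)$. Fix $\gamma\in(0,1)$. At $n=\lceil(1+\gamma)n_*\rceil$, the test $\{Z\ge\ell\}$ is long by Markov's inequality and has power $1-o(1)$ by Chebyshev's. Since $\gamma$ is arbitrary, $c\ge(1-o(1))/n_*$.

Now take a long design with $n\le(1-\gamma)n_*$. Splitting on the event $Z>(1-\gamma/2)\ell$ bounds its power by $O(np/\ell^2)+p^{\gamma/2}$. Since $k\ge2$, its power is also at most $2(np)^2$. Using the first bound if $np\ge p^{\gamma/4}$ and the second otherwise, the power is $o(n/n_*)$. Hence every maximizer has $n\ge(1-o(1))n_*$. It follows that $c=o(p)$ and that every maximizer has power at least $cn\ge1-o(1)$.

Maximizers have $n\le1/c\le2n_*$, and $T_p(n,k)-p$ is a nonzero polynomial in $p$ for $n\ge2$. We can therefore choose $p$ so that no maximizer has size exactly $p$. Let $\alpha_1<p$ be the size of a maximizer. At $\alpha_1$ the best utility is $0$ and is attained only by maximizers, so $\mathrm{FN}(\alpha_1)=o(1)$. At $\alpha_2=p$, the design $(1,1)$ becomes valid and has utility $p/2-c>0$. The agent switches to it, so $\mathrm{FN}(\alpha_2)=1-2p$. Finally, $\alpha_2<c_0\le\hat\alpha$. $\square$

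The table summarizes the comparison.

| | Normal approximation [1] | Exact test |
|---|---|---|
| Best response, regular, $\alpha>1-\Phi(2)$ | logarithmic | **polynomial in input length** |
| Best response, regular, $\alpha\le1-\Phi(2)$ | logarithmic | **NP-hard** |
| Best response, general, $\alpha\ne1/2$ | logarithmic | **NP-hard** |
| $\mu_\tau(\alpha)$ and $\hat\alpha$ | polylogarithmic | **NP-hard** |
| FN below $\hat\alpha$ | non-increasing | **can rise by almost 1** |

## A Notation and Cited Results

| Symbol | Usage |
|---|---|
| $\sigma,\sigma_b,\sigma_0$ | $\sqrt{\mu(1-\mu)}$ at $\mu,\mu_b,\mu_0$ |
| $\Delta$ | the effect size $\mu_0-\mu_b$ |
| $v$ | a standardized effect |
| $C$ | a large constant that may change between occurrences |

All implied constants depend only on the fixed $\alpha$ and $\eta$. Besides standard probability inequalities, we use three results.

- **Quadratic congruences [10].** Given integers $0\le a,d<B$, it is NP-complete to decide whether $j^2\equiv a\pmod B$ has an integer solution with $|j|\le d$.
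- **Flatness [17].** The *lattice width* of a planar convex body is the minimum, over nonzero integer linear forms, of the length of its image. If the lattice width exceeds $1+2/\sqrt3$, the body contains an integer point.
- **Fixed dimension [13].** Integer linear programs with a fixed number of variables are solvable in polynomial time. In particular, for a rational parallelogram one can compute the lattice width, a form attaining it, and an integer point if one exists.

## B Omitted Proofs in Section 3

### B.1 Binomial Tails

**Lemma B.1.** *Let $\mu\in[\eta/2,1-\eta/2]$, $h=1/(\sigma\sqrt n)$ and $w=(k-\frac12-n\mu)h$. There are rational polynomials $p_j(w;\mu)$, computable in time $\mathrm{poly}(j)$, with $p_1=(1-2\mu)(w^2-1)/6$ and*

$$|p_j(w;\mu)|\le\big(C(|w|+j)\big)^{3j}\qquad(w\in\mathbb C),$$

*such that for all integers $k$ and $m\ge1$ with $h\le1/(Cm^3)$,*

$$T_\mu(n,k)=\bar\Phi(w)+\phi(w)\sum_{j=1}^mh^jp_j(w;\mu)+O(2^{-m}).$$

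*Proof.* For $y\in\mathbb Z+\frac12$, the Dirichlet kernel gives $\int_{-\pi}^{\pi}\frac{\sin ty}{2\sin(t/2)}dt=\pi\,\mathrm{sgn}(y)$. Apply this to $y=\mathrm{Bin}(n,\mu)-k+\frac12$, take expectations, and substitute $t=hs$. If $\psi$ is the characteristic function of a centered Bernoulli variable, we get

$$T_\mu(n,k)=\frac12+\frac1{2\pi}\int_{|s|\le\pi/h}\mathrm{Im}\big[e^{-isw-s^2/2}\,\Psi\big]\frac{ds}s,\qquad\Psi=e^{s^2/2}\psi(hs)^n\frac{hs/2}{\sin(hs/2)}.$$

For small $|hs|$, in terms of the Bernoulli cumulants $\kappa_r$,

$$\Psi=\exp\Big(\sum_{r\ge3}\frac{\kappa_r}{\sigma^2}\frac{h^{r-2}(is)^r}{r!}\Big)\frac{hs/2}{\sin(hs/2)}.$$

Each $\kappa_r/\sigma^2$ is a polynomial in $\mu$, since $\kappa_{r+1}=\sigma^2\,d\kappa_r/d\mu$. The exponent is $O(|h||s|^3)$. So for complex $s,h$ with $|h|\le h_0(s):=1/(C(1+|s|)^3)$, this expression is analytic and $|\Psi-1|\le|s|$.

Write $\Psi=1+\sum_{j\ge1}h^jq_j(is)$. Each $q_j$ is a real polynomial of degree at most $3j$ with no constant term, computable by power series arithmetic. Cauchy's estimate gives $|q_j(is)|\le|s|h_0(s)^{-j}$. In particular, the coefficients of $q_j$ have absolute value at most $C^j$.

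Assume $h\le h_0(m)/2$. For real $|s|\le m$, truncating $\Psi$ after $j=m$ has error at most $|s|2^{-m}$. For real $|s|>m$, the truncated series is at most $1+|s|e^{3|s|}$ in modulus, because $((1+|s|)/(1+m))^m\le e^{|s|}$. Also, $|\psi(t)|^2=1-4\sigma^2\sin^2(t/2)$ gives $|\psi(hs)|^n\le e^{-2s^2/\pi^2}$ for $|s|\le\pi/h$. We may therefore replace $\Psi$ by its truncation and integrate over $\mathbb R$, with total error $O(2^{-m})$.

The constant term, together with the leading $\frac12$, gives $\bar\Phi(w)$. A monomial $(is)^r$ with $r\ge1$ gives $\phi(w)\mathrm{He}_{r-1}(w)$, where $\mathrm{He}_r$ is the Hermite polynomial. This defines $p_j$. The Hermite recurrence gives $|\mathrm{He}_r(w)|\le(|w|+r)^r$, and the bound on $p_j$ follows. $\square$

### B.2 Proof of Theorem 3.1(a)

Let $L$ be an integer exceeding the input length and a large constant. We may assume $\varepsilon=2^{-L}$.

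**Reduction to blocks.** If $\Delta\le0$, regularity implies that the agent abstains. Otherwise, discard all $n>1/c$. A valid design with non-negative utility has power exceeding its size by at least $\eta$. Pinsker's inequality and $\mathrm{KL}(\mu_0\|\mu_b)\le\Delta^2/\sigma_b^2$ then give $\Delta\sqrt n\ge1/C$.

If $n\ge4L/\Delta^2$, the cutoff $k=\lceil n(\mu_b+\mu_0)/2\rceil$ has size at most $\varepsilon^2$ and power at least $1-\varepsilon^2$, by Hoeffding's inequality. The smallest permitted such $n$ is thus optimal among them up to $\varepsilon^2$, and we keep it as a candidate.

It remains to treat $1/C\le\Delta\sqrt n\le2\sqrt L$. If $\Delta\ge L^{-10}$, these $n$ are polynomially bounded and we enumerate them. Otherwise, divide the permitted values into $O(L\log L)$ blocks $I=[N,N']$ with integer endpoints and $N'\le(1+1/L)N$.

In each block we will find a design of size at most $\alpha+\varepsilon$ whose utility is at least that of every valid design in the block, minus $\varepsilon/2$. Lemma B.1 evaluates these utilities to within $O(\varepsilon^2)$. Comparing all candidates and abstention then gives an $\varepsilon$-best response.

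**A smooth model.** For real $(n,k)$, let $E_\mu=\bar\Phi(w)+\phi(w)Q$ be the expansion in Lemma B.1 with $m=2L$. It equals $T_\mu+O(\varepsilon^2)$ at integer points. Here $h=O(L^{-10})$. By the bound on $p_j$ and Cauchy's estimate, $Q$ and its derivatives of order at most two in $(w,\log n)$ are $O(L^{-7})$ for $|w|\le L$. In this range,

$$-\partial E_\mu/\partial k=h\phi(w)\big(1+O(L^{-6})\big).\tag{2}$$

Let $\alpha'=\alpha+\varepsilon/2$, $z=\Phi^{-1}(1-\alpha')$ and $D=2n\,d/dn$. By the implicit function theorem, $E_{\mu_b}=\alpha'$ along a curve

$$K(n)=n\mu_b+\tfrac12+\sigma_b\sqrt n\,\zeta(n),$$

where $\zeta-z$, $D\zeta$ and $D^2\zeta$ are $O(L^{-7})$. In particular, $K''=O(N^{-3/2})$.

Put $U(n,k)=E_{\mu_0}(n,k)-c_0-cn$ and $f(n)=U(n,K(n))$. Let $v=\Delta\sqrt n/\sigma_0\in[1/C,C\sqrt L]$. On the curve, the value of $w$ under $\mu_0$ is $\omega=(\sigma_b/\sigma_0)\zeta-v$. Up to errors $O(L^{-7})$, we have $\omega=z-v$ and $D\omega=D^2\omega=-v$. Since $4n^2\,d^2/dn^2=D^2-2D$,

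$$4n^2f''(n)=\phi(\omega)\Big[v\big(v(z-v)-1\big)+O(L^{-5})\Big].$$

The hypothesis $\alpha>1-\Phi(2)$ gives $v(z-v)-1\le\max(z,0)^2/4-1\le-1/C$. Hence $f''\le-\phi(\omega)/(CN^2)$.

Across the block, $\omega^2$ varies by $O((1+v)^2/L)=O(1)$. So under $\mu_0$, $\phi(w)=\Theta(\phi(\omega(N)))$ whenever $n\in I$ and $0\le k-K(n)\le1$. Using (2), we can compute rationals $\beta=\Theta(N^{-3/2})$ and $\lambda=\Theta(\phi(\omega(N))/\sqrt N)$ such that, for a constant $P\ge1$,

$$|K''|\le\beta,\qquad f''\le-\frac{\lambda\beta}P,\qquad\lambda s\le f(n)-U(n,K(n)+s)\le P\lambda s\quad(0\le s\le1).\tag{3}$$

Call the integer points $(n,\lceil K(n)\rceil)$ with $n\in I$ *tight*. The cutoff $\lceil K(n)\rceil-1$ has size at least $\alpha'-O(\varepsilon^2)>\alpha$, so every valid design has $k\ge\lceil K(n)\rceil$. It therefore suffices to compete with the tight points.

**Searching a line.** All tight points lie in $\Omega=\{n\in I,\ |k-n\mu_b|\le C\lceil\sqrt N\rceil\}$, on which $|w|\le L$ under both means. Truncate the Taylor series of $(n/N)^{-1/2}$, $\phi$ and $\Phi$. This gives rational polynomials $\tilde E,\tilde U$ in $(n,k)$, of degree and bit length $\mathrm{poly}(L)$, that are within $\varepsilon^2$ of $E_{\mu_b},U$ on $\Omega$.

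The integer points of a rational line in $\Omega$ form an arithmetic progression, along which $\tilde E$ and $\tilde U$ are univariate polynomials. Isolate the real roots of $\tilde E-\alpha'-\varepsilon^2$ and of the derivative of $\tilde U$. Checking the neighboring integers and the endpoints maximizes $\tilde U$ subject to $\tilde E\le\alpha'+\varepsilon^2$, in polynomial time. The output has size at most $\alpha+\varepsilon$. Its utility is at least that of every tight point on the line, minus $O(\varepsilon^2)$.

**Halving the gap.** Let $f^*=\max_If$, and call $f^*-U(n,k)$ the *deficit* of a point. The functions $K$, $f$ and their derivatives can be evaluated to polynomially many bits. Since $f$ is concave, bisection finds a rational $n_0\in I$ with $f(n_0)\ge f^*-\varepsilon^2$.

We maintain a number $\delta$ such that some tight point has deficit at most $\delta$. Since $cn\le1$, we can start with $\delta=4$. While $\delta>\varepsilon/4$, use bisection to find a rational interval $J$ with

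$$\{n\in I:f(n)\ge f^*-\delta\}\subseteq J\subseteq\{n\in I:f(n)\ge f^*-2\delta\}.$$

Comparing $f$ at the midpoint and endpoints of $J$, (3) gives $\beta|J|^2\le16P\delta/\lambda$. Set

$$H=20P\delta/\lambda,\qquad G=400P^2,\qquad J'=n_0+(J-n_0)/G.$$

Let $\ell$ be a rational affine function that is within $H/(10G)$, on $I$, of the tangent to $K$ at $n_0$. Taylor's theorem gives $|K-\ell|\le H/2$ on $J$ and $|K-\ell|\le H/G$ on $J'$. Define

$$\Pi=\{n\in J,\ |k-\ell(n)|\le H\},\qquad\Pi'=\{n\in J',\ H/G\le k-\ell(n)\le3H/G\}.$$

By (3), a tight point of deficit at most $\delta$ has $n\in J$ and $k-K(n)\le\delta/\lambda$. So $\Pi$ contains the tight point that maximizes $U$. Also, $\Pi'$ is a translate of $\Pi/G$. There are two cases.

- If $\Pi$ has lattice width at most $3G$, its integer points lie on at most $3G+1$ lines. We search these lines and stop.
- Otherwise $\Pi'$ has lattice width above $3$, and we can find an integer point $(n,k)$ in it. This point satisfies $0\le k-K(n)\le4H/G$. By concavity and (3), the tight point with the same $n$ has deficit at most
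$$\varepsilon^2+2\delta/G+4P\lambda H/G\le\delta/2.$$
We record $n$ and halve $\delta$.

If $\delta$ reaches $\varepsilon/4$, we search the vertical line through the last recorded $n$. There are $O(L)$ rounds, and in either outcome we lose at most $\varepsilon/4+O(\varepsilon^2)\le\varepsilon/2$. $\square$

### B.3 Encoding a Congruence in a Binomial Test

Fix $\alpha\ne1/2$ and let $z=\Phi^{-1}(1-\alpha)\ne0$. Let $(a,B,d)$ be a quadratic congruence instance. We may assume $B$ is large, and $o(1)$ refers to $B\to\infty$. Put $M=B^{100}$.

**Tails near a fair coin.** Write $\mu=(1+\theta)/2$ and $x=2k-n-1$. From now on let $w=(x-\theta n)/\sqrt n$ and $t=\theta\sqrt n$. The standardized cutoff in Lemma B.1 is then $w/\sqrt{1-\theta^2}$. Apply that lemma with $m=\lceil2\log_2n\rceil$. For bounded $w$ and $t$, the terms with $j\ge3$ sum to $O(n^{-3/2})$, so

$$T_\mu(n,k)=\bar\Phi(w)+\frac{\Gamma(w,t)}n+O(n^{-3/2}),\tag{4}$$

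where $\Gamma(w,t)=\phi(w)\big[4p_2(w;\tfrac12)-t(w^2-1)/3-wt^2/2\big]$. We use only that $\Gamma$ is a fixed smooth function that can be evaluated efficiently.

**Choosing the baseline.** Fix an integer $\gamma_0$ with the sign of $z$ and $|\gamma_0|\ge1+8/z^2$. Put

$$\gamma=\gamma_0+\frac1B,\qquad\rho=\Big(\frac z{2\gamma}\Big)^{1/3},\qquad t_0=\frac{\rho-z}2.$$

Then $\rho=\Theta(1)$ and $0<\rho<0.4|z|$. Define $z'=z+O(M^{-2})$ by

$$\bar\Phi(z')+\Gamma(z,t_0)/M^2=\alpha.$$

Let $X$ be an integer within $1$ of $(z+t_0)M$, and let $S(r)=2r^2/(2X-z'r)$. For $r=M+O(1)$, we have $2X-z'r=\rho M+O(1)$ and

$$S'(r)=(4\rho+2z)/\rho^2+O(1/M).$$

This derivative is bounded and bounded away from zero. So $S(r_1)$ is an odd integer for some $r_1=M+O(1)$, which we can approximate by bisection. Choose a rational $N$ within $2$ of $r_1^2$ such that

$$\frac{N+X+1}2\equiv\frac{1/4-a}B\pmod1.$$

Finally, set

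$$\theta_b=\frac{X-z'\sqrt N}N,\qquad\mu_b=\frac{1+\theta_b}2,\qquad\xi(n)=z'\sqrt n+\theta_bn.$$

Then $\theta_b\sqrt N=t_0+O(1/M)$, $\xi(N)=X$ and $\xi'(N)=1/S(\sqrt N)$. The curve $x=\xi(n)$ will approximate the boundary of the valid designs.

For $n=N(1+y)$ with $|y|\le B^{-10}$,

$$\xi'(n)=\frac\rho{2M}\big(1+O(|y|+1/M)\big),\qquad\xi''(n)=-\frac{z'}{4n^{3/2}},\qquad\xi'''(n)=O(M^{-5}).\tag{5}$$

Let $\nu$ be the inverse of $\xi$ on this range. Then $\nu(X)=N$, and $\nu'(X)$ is within $O(1/M)$ of an odd integer. The formulas $\nu''=-\xi''/\xi'^3$ and $\nu'''=(3\xi''^2-\xi'\xi''')/\xi'^5$ give

$$\nu''(X)=2z/\rho^3+O(1/M)=4\gamma+O(1/M),\qquad\nu'''=O(1/M).$$

By Taylor's theorem, for integers $|j|\le2B^2$,

$$F(j):=\frac{\nu(X+j)+X+j+1}2\equiv\frac{j^2-a+1/4}B+O(B^6/M)\pmod1.\tag{6}$$

**Classifying designs.** Let $\tau=\rho/(BM^2)$. For $v\in[-1,1]$, define

$$\mu(v)=\mu_b+\frac v{2\sqrt N},\qquad g_v(y)=\Phi\big(v\sqrt{1+y}-z'\big)+\frac{\Gamma(z-v,t_0+v)}{M^2}.$$

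For a design $(n,k)$, put $y=n/N-1$ and $s=\rho My/2$. Define its *shortfall* $e_v$ by

$$T_{\mu(v)}(n,k)=g_v(y)-\tau\phi(z-v)\,e_v.\tag{7}$$

Since $g_0\equiv\alpha$, the design has size $\alpha-\tau\phi(z)e_0$.

**Lemma B.2.** *Every design with $|s|\le B^2$ is of one of three kinds, where the bounds hold for all $v\in[-1,1]$:*

- *lax: $e_v\le-2/3$;*
- *strict: $e_v\ge1$;*
- *a witness: $e_v=\frac14+O(B^{-9})$, and $s=j+O(B^{-9})$ for an integer $j$ with $j^2\equiv a\pmod B$.*

*Every solution $j$ with $|j|\le d$ has a witness. Further, if $|y|\le B^{-10}$ and $e_0\ge-1/2$, then $e_v\ge-1$ for all $v\in[-1,1]$.*

*Proof.* Let $e=(x-\xi(n))/(\tau\sqrt n)$ and suppose $|y|\le B^{-10}$. Under $\mu(v)$, the arguments in (4) are

$$w=z'+\tau e-v\sqrt{1+y},\qquad t=t_0+v+O(B^{-10}).$$

If $|e|\le B^2M$, then $w=z-v+O(B^{-10})$, and (4) gives

$$e_v=e+O\big(B^{-9}(1+|e|)\big).$$

For fixed $n$, both $e$ and $e_v$ are non-decreasing in $k$, and a unit step in $k$ changes $e$ by $O(BM)$. So for every $k$, the numbers $e$ and $e_v$ differ by $O(B^{-9})$ after both are clipped to $[-2,2]$. This proves the last claim, and shows that designs with $|e|>2$ are lax or strict.

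Now let $|s|\le B^2$ and $|e|\le2$. Then $x=\xi(n)+O(1/M)$, so by (5) the integer $j=x-X$ equals $s+O(B^4/M)$. Since $2k=n+x+1$, we have $\nu(x)-n=2(F(j)-k)$. The mean value theorem and (5) give

$$e=B\big(F(j)-k\big)\big(1+O(B^2/M)\big).\tag{8}$$

By (6), $e=i+\frac14+O(B^7/M)$ for an integer $i\equiv j^2-a\pmod B$. The cases $i\le-1$, $i\ge1$ and $i=0$ are the three kinds.

Conversely, let $j$ be a solution with $|j|\le d$. By (6), there is an integer $k$ with $F(j)-k=1/(4B)+O(B^6/M)$. Take $x=X+j$ and $n=2k-x-1=\nu(x)+O(1)$. Then $s=j+O(B^4/M)$, and the calculation in (8) shows that $(n,k)$ is a witness. $\square$

**Precision.** Every reduction below uses $\varepsilon=M^{-4}=o(\tau)$. Witnesses are valid, and lax designs have size above $\alpha+\varepsilon$. We round the real parameters of each instance to within $M^{-10}$, which takes polynomial time. Only $n\le M^3$ will matter, and $|T_\mu-T_{\mu'}|\le n|\mu-\mu'|$ by coupling. Rounding therefore changes sizes and utilities by $O(M^{-7})$, which is smaller than every margin used.

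### B.4 Proof of Theorem 3.1(b)

Here $z\ge2$. Let $v=(z-\sqrt{z^2-4})/2\in(0,1]$, the smaller root of $v(z-v)=1$. Choose $n_{min}$ and $n_{max}$ so that $s$ ranges over $|s|\le d+\frac12$, up to $o(1)$ at the endpoints. A permitted witness then exists exactly when the congruence instance is solvable. Set

$$\mu_0=\mu(v),\qquad c=\frac{v\phi(z'-v)}{2N},\qquad f(y)=g_v(y)-cN(1+y).\tag{9}$$

Differentiation gives

$$f'(0)=0,\qquad f''(0)=\tfrac14v\phi(z'-v)\big(v(z'-v)-1\big),\qquad f'''(y)=O(v)\quad(|y|\le\tfrac12).\tag{10}$$

For our choice of $v$, $f''(0)=O(M^{-2})$. Permitted designs have $y=O(B/M)$, so $f(y)-f(0)=O(B^3/M^3)=o(\tau)$.

Let $c_0=f(0)-\tau\phi(z-v)/2$. By (7), a permitted design has utility

$$\tau\phi(z-v)\big(\tfrac12-e_v+o(1)\big).$$

If the instance is solvable, a witness has utility above $\varepsilon$, so every $\varepsilon$-best response participates. If not, every design of size at most $\alpha+\varepsilon$ is strict and has utility below $-\varepsilon$. The only $\varepsilon$-best response is then to abstain.

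It remains to check regularity. As $B\to\infty$, we have $\mu_b\to1/2$ and

$$c_0\to\Phi(v-z)-\tfrac12v\phi(z-v)=\alpha+\tfrac12\int_0^v\phi(z-r)\big(1-r(z-r)\big)\,dr.$$

The integrand is positive on $[0,v)$ because $v$ is the smaller root. The instances are therefore $\eta$-regular for some $\eta>0$ depending only on $\alpha$. $\square$

### B.5 Proof of Theorem 3.2

Take $n_{min}=1$, $n_{max}=\infty$ and $v=B^{-4}$, with $\mu_0$, $c$ and $f$ as in (9). By (10), for $|y|\le B^{-10}$,

$$f(0)-f(y)=As^2\big(1+O(|y|)\big),\qquad A=-\frac{2f''(0)}{\rho^2M^2}=\Theta(B^{-3}\tau).$$

Note that $\varepsilon=o(A)$. Set $c_0=f(0)-\tau\phi(z-v)/4-A(d+\frac12)^2$, which is $\alpha+o(1)$. A design with $|y|\le B^{-10}$ has utility

$$A\Big[(d+\tfrac12)^2-s^2\big(1+O(|y|)\big)\Big]+\tau\phi(z-v)\big(\tfrac14-e_v\big).\tag{11}$$

For a witness of $j$, this is $A[(d+\frac12)^2-j^2+o(1)]$. It exceeds $\varepsilon$ if $|j|\le d$, and is below $-\varepsilon$ otherwise. It remains to show that every other design of size at most $\alpha+\varepsilon$ has utility below $-\varepsilon$. There are three cases.

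**Case $|s|\le B^2$.** The design is strict. Since $AB^2=O(\tau/B)$, (11) is $-\Omega(\tau)$.

**Case $|s|>B^2$ and $|y|\le B^{-10}$.** The size bound gives $e_0\ge-1/2$, so $e_v\ge-1$ by Lemma B.2. Then (11) is at most $-AB^4/2+O(\tau)=-\Omega(B\tau)$.

**Case $|y|>B^{-10}$.** We may assume $n\le2/c$, as larger trials have utility below $-1$. Then $n\le M^3$ and $v\sqrt{1+y}=O(\sqrt v)$. By (1), $f$ is concave on the whole range $0<n\le2/c$, so

$$f(y)\le\max\{f(B^{-10}),f(-B^{-10})\}\le f(0)-\Omega(B^{-24}).$$

We claim that the power is at most $g_v(y)+O(M^{-1/2})$. If $n<M$, Pinsker's inequality bounds it by $\alpha+O(M^{-1/2})$, while $g_v(y)\ge\alpha-O(M^{-2})$. If $n\ge M$, the Berry–Esseen theorem and the size bound show that the standardized cutoff under $\mu_b$ is at least $z-O(M^{-1/2})$. Since $\sigma_b$ and $\sigma_0$ are $\frac12+O(M^{-2})$, the standardized cutoff under $\mu_0$ is at least $z-v\sqrt{1+y}-O(M^{-1/2})$. A second application of Berry–Esseen proves the claim.

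Since $c_0=f(0)-O(\tau)$, the utility is at most $-\Omega(B^{-24})+O(B^{-50})<-\varepsilon$.

Thus an $\varepsilon$-best response participates exactly when the congruence instance is solvable. $\square$

## C Omitted Proofs in Section 4

Both proofs use the construction of Appendix B.3, the range $|s|\le d+\frac12$ from Appendix B.4, and $c=M^{-6}$. Then $cn=o(\tau)$ for every permitted design. For $|v|\le\tau$ we have $g_v(y)=\alpha+v\phi(z)+o(\tau)$. Hence, if $c_0=\alpha-\chi\tau\phi(z)$ for a constant $\chi$, a design gives the agent $\mu(v)$ utility

$$\tau\phi(z)\Big(\chi+\frac v\tau-(1+o(1))\,e_v+o(1)\Big).\tag{12}$$

**Proof of Theorem 4.1.** Take $\chi=1/2$. By (12), for each $|v|\le\tau/8$, witnesses and lax designs have positive utility and strict designs have negative utility.

If the congruence instance is solvable, there is a witness of size at most $\alpha-\tau\phi(z)/5$, so $\hat\alpha\le\alpha-\varepsilon$. The agent $\mu(-\tau/8)$ also participates at level $\alpha$, and $\mu(-\tau/8)\le\mu_b-\varepsilon$.

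Otherwise, only lax designs are profitable for these agents, and they have size at least $\alpha+\tau\phi(z)/2$. So $\hat\alpha\ge\alpha+\varepsilon$. The agent $\mu(\tau/8)\ge\mu_b+\varepsilon$ abstains at level $\alpha$, which gives $\mu_\tau(\alpha)\ge\mu_b+\varepsilon$. $\square$

**Proof of Theorem 4.2.** Run the construction with a fixed rational $\alpha\in(1-\delta,1)$. Take $\chi=1/4$, and let $q$ be uniform on $\mu_\pm=\mu(\pm\tau/4)$. By (12), lax designs are profitable for both types, strict designs for neither, and witnesses for $\mu_+$ alone.

If the congruence instance is solvable, let the principal announce $\alpha$. No lax design is valid, so $\mu_-$ abstains and $\mu_+$ uses a witness. The loss is $1-\alpha+o(1)\le\delta$.

Otherwise there are no permitted witnesses, so at every threshold either both types participate or neither does. If neither does, the loss is $1$. If both do, each chooses a design whose power is within $o(1)$ of the largest available to it, since $cn=o(1)$. The powers of any one design under the two types differ by at most $n(\mu_+-\mu_-)=o(1)$. The two pass probabilities therefore differ by $o(1)$, uniformly in the threshold, and the loss is at least $1-o(1)\ge1-\delta$. $\square$
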